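\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Law}{\mathcal L}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\amix}{\alpha_{\mathrm{mix}}}
\newcommand{\bmix}{\beta_{\mathrm{mix}}}
\newcommand{\MA}{\ensuremath{(\mathrm M_\alpha)}}
\newcommand{\MB}{\ensuremath{(\mathrm M_\beta)}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{Conformal Coverage under Mixing Is a Transported Beta Law\\ up to Order $1/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

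\begin{document}
\maketitle

\begin{abstract}
With i.i.d.\ continuous scores, the calibration-conditional coverage of split
conformal prediction has a beta law. Ramos, Graziadei and Cabezas bound the
coverage gap by the Wasserstein distance to that law, and show that, apart from
a test-decoupling term, this distance is $O(n^{-1/2})$ for a class of rapidly
mixing processes. We determine the coverage law itself. For stationary
$\beta$-mixing scores with mixing exponent above two and a decoupled test point,
it lies within Wasserstein distance $O(1/n)$ of the image of the beta law under
an explicit monotone map. The map does not depend on $n$. It is built from the
long-run variances of the threshold indicators, and the only further assumption
is that this variance is positive at the nominal level. The order $1/n$ is
optimal. The coverage-gap inequality thereby becomes a pair of identities, one
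for the coverage and one for the Wasserstein radius, each accurate to $O(1/n)$.
Under strong mixing with any exponent above one, we obtain the leading term of
the radius with a remainder of optimal order. For Markov scores we also describe
the coverage law at every test horizon.
\end{abstract}

\section{Introduction}

Split conformal prediction turns calibration scores $T_1,\dots,T_n$ into the
threshold $T_{(k)}$, where $k=\lceil(n+1)\gamma\rceil$ and $\gamma\in(0,1)$ is
the nominal level. A user who calibrates once covers a test score $\widetilde T$
with probability
\[
  D_{n,k}=\P(\widetilde T\le T_{(k)}\mid T_1,\dots,T_n).
\]
Write $\nu_{n,k}$ for the law of this realized coverage and $\Cov(k)$ for its
mean. For continuous i.i.d.\ scores, $\nu_{n,k}$ equals
$\beta_{n,k}:=\operatorname{Beta}(k,n+1-k)$ \citep{vovk}.

\citet{ramos} measure departures from this case by optimal transport. Their
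Wasserstein coverage-gap theorem reads
\begin{equation}\label{eq:old1}
  \Bigl|\Cov(k)-\frac{k}{n+1}\Bigr|\le W_1(\nu_{n,k},\beta_{n,k}).
\end{equation}
For stationary scores and $\widetilde T=T_{n+\ell}$, they bound the radius on the
right by
\begin{equation}\label{eq:old2}
  W_1(\nu_{n,k},\beta_{n,k})\le \Delta_\ell+
  \sqrt{\frac{2}{\pi n}}\,\Bigl|\tau_\gamma-\sqrt{\gamma(1-\gamma)}\Bigr|
  +O(n^{-1/2}).
\end{equation}
Here $\Delta_\ell$ is the cost of decoupling the test score, and $\tau_t^2$ is
the long-run variance of the indicators that a score lies below its
$t$-quantile. Their proof uses the conditions of \citet{lahiri}, which include a
mixing exponent above $12$, an approximate Markov property and a conditional
nondegeneracy condition.

The remainder in \eqref{eq:old2} has the same order as the explicit term, and
also as the standard deviation of $\beta_{n,k}$. The bound therefore identifies
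neither the radius nor the shape of $\nu_{n,k}$. We identify both. Let $h(u)$ be
the smallest solution $t$ of
\[
  \frac{t-\gamma}{\tau_t}=\frac{u-\gamma}{\sqrt{u(1-u)}}.
\]
If $\tau_\gamma>0$ and the scores are $\beta$-mixing with exponent above $2$, we
prove that
\begin{equation}\label{eq:new}
  W_1(\nu_{n,k},h_\#\beta_{n,k})\le\Delta_\ell+\frac Cn .
\end{equation}
\citet{ramos} distinguish test-side shift, which pushes the beta law through a
map, from calibration dependence, which alters the law of the order statistic.
By \eqref{eq:new}, the second mechanism is an instance of the first, up to an
error of the same order as the rounding in the definition of $k$.

The paper makes three contributions. First, it proves \eqref{eq:new}, a
counterpart for bad-calibration probabilities, and the optimality of the order
$1/n$. A version with a larger error holds under strong mixing with any exponent
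$a>1$. Second, it shows that the explicit term in \eqref{eq:old2} is the exact
leading term of the decoupled radius. The remainder is $o(n^{-1/2})$ under
summable strong mixing and $O(n^{-1+1/(2a)})$ under exponent $a$, and the latter
order is attained. It is $O(1/n)$ in the setting of \eqref{eq:new} when $\tau$
is Lipschitz at $\gamma$. Third, it removes $\Delta_\ell$ for Markov scores by
composing $h$ with a random map.

\subsection{Related work}

\paragraph{The coverage law under dependence.}
The transport framework, the reduction to threshold counts and the candidate
leading term in \eqref{eq:old2} come from \citet{ramos}. \citet{noonan} derives
an effective sample size for thresholds computed from clustered data.
\citet{zhai} prove a Bahadur representation for the conformal threshold and a
central limit theorem for the covered fraction of a test window under functional
dependence. Such normal approximations describe the scale $n^{-1/2}$.
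Section~\ref{sec:sticky} shows that the beta law with the effective sample size
does not in general reach the accuracy of \eqref{eq:new}.

\paragraph{Marginal coverage for time series.}
\citet{oliveira} bound the coverage loss through concentration inequalities.
For an adjacent test point, \citet{barber} bound it by
$\min_g\{g/(n+1)+2\bmix(g)\}$. That bound concerns the mean of $\nu_{n,k}$,
whereas ours concern every Lipschitz functional of it. We do not improve their
guarantee for adjacent test points. We borrow their device of deleting a few
scores in Theorem~\ref{thm:markov}.

\paragraph{Normal approximation of counts and quantiles.}
The equation for $h$ matches two score statistics of the kind used by
\citet{wilson}, and inverting a count to study a quantile goes back at least to
\citet{woodruff}. As a tool we need a non-uniform normal approximation for the
counts, valid simultaneously for all thresholds near $\gamma$. Related bounds
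are due to \citet{tikhomirov} under strong mixing, \citet{rio96} under uniform
mixing, \citet{hafouta} for several classes of weakly dependent sums, and
\citet{jirak} under functional dependence. We prove the version we need in
Appendix~\ref{app:count}. That proof uses Tikhomirov's expansion of a
characteristic function around a gap, and an averaging over shifts in the manner
of van der Corput.

\section{Background}

\subsection{Conformal prediction with stationary scores}

Let $(T_i)_{i\in\mathbb Z}$ be strictly stationary with continuous marginal
distribution function $F_T$, and let $U_i=F_T(T_i)$. Ties between different
times are allowed. Almost surely $T_i=F_T^{-1}(U_i)$, and $F_T^{-1}$ is strictly
increasing, so we may work with the uniform variables $U_i$. We fix
$\gamma\in(0,1)$ and take $k=\lceil(n+1)\gamma\rceil\le n$, so that
$0<k-n\gamma<2$. With $N_n(t)=\sum_{i=1}^n\ind\{U_i\le t\}$,
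\begin{equation}\label{eq:counting}
  \{U_{(k)}\le t\}=\{N_n(t)\ge k\}.
\end{equation}

The test score is $T_{n+\ell}$, where $\ell=\infty$ stands for an independent
draw from $F_T$. Write $D^{(\ell)}_{n,k}$ for the realized coverage and
$\nu^{(\ell)}_{n,k}$ for its law. Then $D^{(\infty)}_{n,k}=U_{(k)}$, and we set
\[
  \mu_{n,k}:=\Law(U_{(k)}),\qquad
  \Delta_\ell:=\E|D^{(\ell)}_{n,k}-U_{(k)}|.
\]
Throughout, $B\sim\beta_{n,k}$, $Z\sim N(0,1)$ and $s_t=\sqrt{t(1-t)}$. The
distribution function of $Z$ is $\Phi$, and $\phi_\sigma$ is the density of
$\sigma Z$.

\subsection{Wasserstein Distance}

We use standard facts about laws on the line \citep{santambrogio}. The distance
$W_1$ equals the $L^1$ distance between distribution functions. It dominates the
difference of means and is attained by the monotone coupling. In particular,
\begin{equation}\label{eq:normals}
  W_1\bigl(N(m,\sigma_1^2),N(m,\sigma_2^2)\bigr)
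  =\sqrt{2/\pi}\,|\sigma_1-\sigma_2|.
\end{equation}

\begin{lemma}[Beta and Normal Laws]\label{lem:beta}
For $p,q>0$ and $m=p/(p+q)$,
\[
  W_1\Bigl(\operatorname{Beta}(p,q),
  N\bigl(m,\tfrac{m(1-m)}{p+q}\bigr)\Bigr)\le\frac1{p+q}.
\]
In particular, $W_1(\beta_{n,k},N(\gamma,s_\gamma^2/n))=O(1/n)$.
\end{lemma}

This is a routine application of Stein's method; see
Appendix~\ref{app:prelim}. We also use that $\E|B-\gamma|^r=O(n^{-r/2})$ for
$0<r\le2$.

\subsection{Mixing Conditions}

For $j\ge1$, let $\amix(j)$ be the supremum of
$|\P(A\cap A')-\P(A)\P(A')|$ over $A\in\sigma(T_i:i\le0)$ and
$A'\in\sigma(T_i:i\ge j)$, and put $\amix(0)=1$. Let $\bmix(j)$ be the total
variation distance between the joint law of these two half-sequences and the
product of their laws. We consider two assumptions, each with its own error rate
$e_n$:
\begin{align*}
  \MA&\quad \amix(j)\le Kj^{-a}\text{ for some }a>1,
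     & e_n&:=n^{\varepsilon}\bigl(n^{-a/2}+n^{-1+1/(4a+2)}\bigr);\\
  \MB&\quad \bmix(j)\le Kj^{-a}\text{ for some }a>2,
     & e_n&:=n^{-1}.
\end{align*}
Here $\varepsilon>0$ is arbitrary. Since $\amix\le\bmix$, the second assumption
implies the first. Since $a/2+1/(2a)>1$, we may and do take $\varepsilon$ so
small that
\begin{equation}\label{eq:en}
  e_n=o\bigl(n^{-1+1/(2a)}\bigr).
\end{equation}

We use three published results. First, if $V$ and $W$ are measurable with
respect to a past and a future at lag $j$, then
\begin{equation}\label{eq:cov}
  |\E VW-\E V\,\E W|\le16\,\amix(j)\|V\|_\infty\|W\|_\infty,
\end{equation}
with $4$ in place of $16$ for real variables
\citep[Theorem~17.2.1]{ibragimov}. Next, let $(X_i)$ be stationary and centered
with $|X_i|\le1$, and put $S_n=X_1+\dots+X_n$. If its strong mixing coefficients
are summable, then $S_n/\sqrt n$ converges in law to $N(0,\sigma^2)$, where
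$\sigma^2=\sum_{j\in\mathbb Z}\cov(X_0,X_j)\ge0$
\citep[Theorem~18.5.4]{ibragimov}. Finally, if it satisfies \MA, the
Fuk--Nagaev inequality of \citet[Theorem~6.2]{rio17} gives, for all $r\ge1$ and
$x>0$,
\begin{equation}\label{eq:FN}
  \P(|S_n|\ge x)\le C(K,a,r)\bigl\{(1+x^2/n)^{-r/2}+nx^{-a-1}\bigr\}.
\end{equation}

\section{A Transport Map for Dependent Calibration}

Suppose that $\sum_j\amix(j)<\infty$, and define $\tau_t\ge0$ by
\[
  \tau_t^2=\sum_{j\in\mathbb Z}
  \cov\bigl(\ind\{U_0\le t\},\ind\{U_j\le t\}\bigr),\qquad t\in[0,1].
\]
The $j$-th term is $4$-Lipschitz in $t$ and at most $\amix(|j|)$ in absolute
value. Hence
\begin{equation}\label{eq:modulus}
  |\tau_t^2-\tau_{t'}^2|\le C\omega(|t-t'|),\qquad
  \omega(v):=\sum_{j\ge0}\min\{v,\amix(j)\}.
\end{equation}
So $\tau$ is continuous, with $\tau_0=\tau_1=0$. Under \MA\ we have
$\omega(v)\le Cv^{1-1/a}$ for $v\le1$. The function $z(u):=(u-\gamma)/s_u$ is an
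increasing bijection from $(0,1)$ onto $\mathbb R$.

\begin{definition}[Variance-Matching Map]\label{def:h}
For $u\in(0,1)$, let
\[
  h(u):=\min\{t\in[0,1]:\ t-\gamma=z(u)\,\tau_t\}.
\]
\end{definition}

The function $f_u(t):=t-\gamma-z(u)\tau_t$ is continuous in $t$, negative at
$t=0$, positive at $t=1$, and nonincreasing in $u$. Thus $h$ is well defined and
nondecreasing. For independent scores, $\tau_t=s_t$ and $h$ is the identity.

When $\tau_\gamma>0$, we use \eqref{eq:modulus} to fix an interval
$\cJ=[\gamma-d,\gamma+d]\subset(0,1)$ on which $\tau_t\ge\tau_\gamma/2$. In the
theorems below, $d$ and $C$ depend only on $K$, $a$, $\gamma$, a lower bound for
$\tau_\gamma$ and, under \MA, on $\varepsilon$.

\subsection{Coverage Guarantees}

\begin{theorem}[Transported Beta Law under Mixing]\label{thm:main}
Assume \MA\ or \MB, and $\tau_\gamma>0$. Then, for every
$\ell\in\{1,2,\dots,\infty\}$,
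\[
  W_1\bigl(\nu^{(\ell)}_{n,k},h_\#\beta_{n,k}\bigr)\le\Delta_\ell+Ce_n.
\]
Consequently,
\begin{align*}
  \bigl|\Cov(k)-\E h(B)\bigr|&\le\Delta_\ell+Ce_n,\\
  \bigl|W_1(\nu^{(\ell)}_{n,k},\beta_{n,k})-\E|h(B)-B|\bigr|
  &\le\Delta_\ell+Ce_n.
\end{align*}
Under \MB\ and with an independent test score, all three errors are at most
$C/n$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The last two displays evaluate both
sides of \eqref{eq:old1}. Up to the stated error, the left side is
$|\E[h(B)-B]|$ and the right side is $\E|h(B)-B|$. The same argument gives a
two-sided estimate for the probability of a bad calibration.

\begin{theorem}[Two-Sided Bad Calibration Probabilities]\label{thm:tail}
Under the assumptions of Theorem~\ref{thm:main}, for $t\in\cJ$ define $u_t$ by
$z(u_t)=(t-\gamma)/\tau_t$. Then
\[
  \bigl|\P(U_{(k)}\le t)-\P(B\le u_t)\bigr|
  \le\frac{C\sqrt n\,e_n}{1+n(t-\gamma)^2}.
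\]
\end{theorem}

Under \MB, the error at $t=\gamma-\eta$ is
$O(\min\{n^{-1/2},n^{-3/2}\eta^{-2}\})$. For comparison, the one-sided bound that
\citet{ramos} obtain from \eqref{eq:old2} carries a penalty of order
$n^{-1/2}\eta^{-1}$. That penalty does not vanish on the scale
$\eta\asymp n^{-1/2}$ on which the coverage fluctuates.

\begin{proposition}[Optimality of the Order $1/n$]\label{prop:optimal}
For every $\gamma\in(0,1)$ there is a stationary, finitely dependent and
pairwise independent sequence of uniform scores for which
\[
  \liminf_{n\to\infty}\,n\,W_1(\mu_{n,k},\beta_{n,k})>0.
\]
\end{proposition}

The construction is in Appendix~\ref{app:optimal}. This sequence satisfies \MB,
and its map $h$ is the identity. It has the same bivariate laws as an i.i.d.\
sequence. Hence no reference law determined by the bivariate laws can have error
$o(1/n)$ for all processes satisfying \MB.

\subsection{The Exact Wasserstein Radius}

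Linearizing $h$ at $\gamma$ turns \eqref{eq:old2} into an asymptotic equality.

\begin{theorem}[Exact Radius and Effective Sample Size]\label{thm:radius}
\leavevmode
\begin{enumerate}
\item[(i)] If $\sum_j\amix(j)<\infty$, then
$\sqrt n\,W_1(\mu_{n,k},\beta_{n,k})\to\sqrt{2/\pi}\,|\tau_\gamma-s_\gamma|$.
\item[(ii)] Under the assumptions of Theorem~\ref{thm:main}, suppose that
$|\tau_t-\tau_\gamma|=O(|t-\gamma|^\theta)$ for some $\theta\in(0,1]$. Put
$r_n=e_n+n^{-(1+\theta)/2}$ and $n_*=ns_\gamma^2/\tau_\gamma^2$. Then
\begin{gather*}
  W_1(\mu_{n,k},\beta_{n,k})
  =\sqrt{\frac2{\pi n}}\,|\tau_\gamma-s_\gamma|+O(r_n),\\
  W_1\bigl(\mu_{n,k},\operatorname{Beta}(n_*\gamma,n_*(1-\gamma))\bigr)=O(r_n).
\end{gather*}
One may always take $\theta=1-1/a$, which gives $r_n=O(n^{-1+1/(2a)})$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:radius} for the proof. By (i), inequality \eqref{eq:old1}
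cannot certify a gap smaller than order $n^{-1/2}$ for an independent test score
unless $\tau_\gamma=s_\gamma$. By (ii), under \MB\ with $\theta=1$, the
coverage law is within $O(1/n)$ of a beta law with mean $\gamma$, so the true gap
is $O(1/n)$.

\subsection{Dependent Test Scores}

\citet{ramos} bound $\Delta_\ell$ by the $\phi$-mixing coefficient. Weaker
coefficients suffice.

\begin{proposition}[Decoupling Cost]\label{prop:delta}
For all $n$ and $\ell$,
\[
  \Delta_\ell\le\bmix(\ell)\qquad\text{and}\qquad
  \Delta_\ell\le\inf_{L\in\mathbb N}\bigl\{4(L+1)\amix(\ell)+2^{1-L}\bigr\}.
\]
\end{proposition}

The second bound is $O(\amix(\ell)\log(1/\amix(\ell)))$. At a fixed horizon,
$\Delta_\ell$ need not be small. For Markov scores, the effect that it bounds
can be described explicitly.

\begin{theorem}[Randomly Transported Beta Law]\label{thm:markov}
In addition to the assumptions of Theorem~\ref{thm:main}, suppose that $(T_i)$
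is a Markov chain. Let $Q_\ell(t)=\P(U_\ell\le t\mid T_0)$, and take $B$
independent of $T_0$. Then, for all integers $\ell,g\ge1$,
\[
  W_1\bigl(\nu^{(\ell)}_{n,k},\Law(Q_\ell(h(B)))\bigr)
  \le C\Bigl(e_n+\frac gn\Bigr)+2\bmix(g).
\]
\end{theorem}

Both statements are proved in Appendix~\ref{app:test}. Under geometric
$\beta$-mixing, the last bound is $O(n^{-1}\log n)$ for $g\asymp\log n$,
uniformly in $\ell\ge1$.

\section{Applications}

\subsection{Example: AR(1) process}

Let $(T_i)$ be the stationary Gaussian autoregression with unit variance and
coefficient $\varrho\in(-1,1)$. It is geometrically $\beta$-mixing. Expanding
the indicator in Hermite polynomials gives
$\tau_\gamma^2\ge s_\gamma^2(1-|\varrho|)/(1+|\varrho|)>0$. For $j\ge1$,
$r=\varrho^j$ and $x=\Phi^{-1}(t)$, the $j$-th covariance in $\tau_t^2$ has
$t$-derivative
\[
  2\Phi\Bigl(x\sqrt{\tfrac{1-r}{1+r}}\Bigr)-2\Phi(x)=O(|r|),
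\]
uniformly in $t$. Thus $\tau^2$ is Lipschitz, and Theorem~\ref{thm:radius}(ii)
holds with $r_n=O(1/n)$.

At a finite horizon, with $r=\varrho^\ell$,
\[
  Q_\ell(t)=\Phi\Bigl(\frac{\Phi^{-1}(t)-rT_0}{\sqrt{1-r^2}}\Bigr).
\]
Put $c_\gamma=\phi_1(\Phi^{-1}(\gamma))$. Taylor's formula at
$(t,r)=(\gamma,0)$ gives
\[
  |Q_\ell(t)-t+c_\gamma rT_0|\le C(1+T_0^2)\{r^2+(t-\gamma)^2\}
\]
for $t\in\cJ$, and the bound is trivial for $t\notin\cJ$. By
Theorems~\ref{thm:main} and~\ref{thm:radius}(ii) and Lemma~\ref{lem:beta}, the
law of $h(B)$ is within $O(1/n)$ of $N(\gamma,\tau_\gamma^2/n)$. Also
$\E(h(B)-\gamma)^2=O(1/n)$ by Lemma~\ref{lem:h} below. Theorem~\ref{thm:markov}
and \eqref{eq:normals} now yield, uniformly in $\ell\ge1$,
\[
  W_1(\nu^{(\ell)}_{n,k},\beta_{n,k})=\sqrt{\frac2\pi}\,
  \Biggl|\sqrt{\frac{\tau_\gamma^2}{n}+c_\gamma^2\varrho^{2\ell}}
  -\frac{s_\gamma}{\sqrt n}\Biggr|
  +O\Bigl(\frac{\log n}{n}+\varrho^{2\ell}\Bigr).
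\]
The two sources of dependence, which are added as distances in
\eqref{eq:old2}, in fact add as variances.

\subsection{Example: score-dependent clusters}\label{sec:sticky}

The next example shows that the nonlinearity of $h$ matters. Fix $a>1$. Let
$\lambda(x)=1$ for $x\le\gamma$ and $\lambda(x)=(x-\gamma)^{1/a}$ for
$x>\gamma$. Consider the chain on $[0,1]$ that repeats its current value $x$ with
probability $1-\lambda(x)$, and otherwise draws a new value from the density
proportional to $\lambda$. It is reversible with respect to the uniform law, in
which we start it. \citet{dmr} show that such chains satisfy
$\bmix(j)\le3\int_0^1(1-\lambda(x))^{\lfloor j/2\rfloor}dx$, which here is
$O(j^{-a})$.

\begin{proposition}[Second Term of the Radius]\label{prop:sticky}
For this chain, with $\theta=1-1/a$,
\[
  W_1(\mu_{n,k},\beta_{n,k})=\sqrt{\frac2{\pi n}}\,(\tau_\gamma-s_\gamma)
  +\Bigl(\frac{(1-2\gamma)\,\E Z_+^{1+\theta}}{\theta\,\tau_\gamma^{1-\theta}}
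  +o(1)\Bigr)n^{-1+1/(2a)}.
\]
\end{proposition}

The computation is in Appendix~\ref{app:sticky}. For $\gamma\ne1/2$, the general
remainder $n^{-1+1/(2a)}$ of Theorem~\ref{thm:radius}(ii) is therefore attained,
for every $a>1$. By Lemma~\ref{lem:beta}, \eqref{eq:normals} and the triangle
inequality, the beta law with effective sample size $n_*$ is then at distance of
exact order $n^{-1+1/(2a)}$ from $\mu_{n,k}$. The law $h_\#\beta_{n,k}$ is closer
by a power of $n$, and is within $O(1/n)$ when $a>2$.

\section{Conclusion}

Under $\beta$-mixing with exponent above two, serial dependence in the
calibration sample acts on the beta law through one deterministic map, with an
error of optimal order $1/n$. This map determines the marginal coverage and the
Wasserstein radius to the same accuracy. Its linearization gives the effective
sample size.

Some questions are not settled here. Under \MA\ alone, the general remainder in
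Theorem~\ref{thm:radius}(ii) is optimal, but we make no such claim for the finer
rate $e_n$. Our constants are not explicit. For non-Markov scores at short
horizons, $\Delta_\ell$ remains in the bound. Finally, using $h$ in practice
requires an estimate of $\tau$ near $\gamma$.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:beta} and Properties of the Map}
\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
Let $X\sim\operatorname{Beta}(p,q)$ and $\sigma^2=m(1-m)/(p+q)\ge\var X$. For a
$1$-Lipschitz function $g$, the equation
$\sigma^2f'(x)-(x-m)f(x)=g(x)-\E g(m+\sigma Z)$ has a solution with
$|f'|\le1/\sigma$ \citep[Lemma~2.4]{cgs}. Integration by parts gives
$\E[(X-m)f(X)]=\E[X(1-X)f'(X)]/(p+q)$. Hence
\[
  |\E g(X)-\E g(m+\sigma Z)|\le\frac{\E|m(1-m)-X(1-X)|}{(p+q)\sigma}
  \le\frac{\E|X-m|}{(p+q)\sigma}\le\frac1{p+q}.
\]
The last assertion follows since $k/(n+1)=\gamma+O(1/n)$.
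\end{proof}

\begin{lemma}[Roots of $f_u$]\label{lem:h}
Assume \MA\ and $\tau_\gamma>0$, and let $\bar h(u)$ be the largest root of
$f_u$. Uniformly in $u\in(0,1)$, every root lies within $C|u-\gamma|$ of
$\gamma$, and
\begin{equation}\label{eq:hexp}
  \bar h(u)-h(u)\le C|u-\gamma|^a,\qquad
  h(u)=\gamma+\frac{\tau_{h(u)}}{s_\gamma}(u-\gamma)+O\bigl((u-\gamma)^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
All three claims are trivial when $u$ is bounded away from $\gamma$. Near
$\gamma$ we have $z(u)=(u-\gamma)/s_\gamma+O((u-\gamma)^2)$. Since $\tau$ is
bounded, this gives the first and third claims, and it places all roots in $\cJ$.
On $\cJ$, the function $\tau$ is H\"older with exponent $1-1/a$ by
\eqref{eq:modulus}. Therefore $v=\bar h(u)-h(u)$ satisfies
$v\le C|z(u)|v^{1-1/a}$, so $v\le C|z(u)|^a$.
\end{proof}

\subsection{Normal Approximation of the Counts}\label{app:count}

In this subsection, $(X_i)$ is stationary and centered with $|X_i|\le1$. It
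satisfies \MA\ or \MB, and its long-run variance is
$\sigma^2\ge\sigma_0^2>0$. Constants depend only on $K$, $a$, $\sigma_0$ and the
auxiliary exponents.

\begin{proposition}[Non-Uniform Bound]\label{prop:count}
For all $n\ge1$ and $x\in\mathbb R$,
\[
  \bigl|\P(S_n\ge x\sqrt n)-\Phi(-x/\sigma)\bigr|\le\frac{C\sqrt n\,e_n}{1+x^2}.
\]
\end{proposition}

For an integer interval $I$, write $\cE_I=\exp(\ii\xi\sum_{j\in I}X_j)$, with
$\cE_\emptyset=1$. Put $\varphi_n=\varphi_n(\xi)=\E\cE_{[1,n]}$ and
$G_n=e^{-n\sigma^2\xi^2/2}$. Fix $a_0\in(1,2)$ with $a_0\le a$. The proof needs
three bounds on $\varphi_n$ and a smoothing inequality.

\begin{lemma}[Low Frequencies]\label{lem:low}
Let $y=\sqrt n|\xi|$.
\begin{enumerate}
\item[(i)] Under \MA, $|\varphi_n-G_n|\le Cn^{-(a_0-1)/2}(y^2+y^4)$ for all
$\xi$.
\item[(ii)] Under \MB, let $\delta=\min\{a-2,1\}/2$ and $\vartheta=\delta/8$.
There are real numbers $\kappa_n=O(n)$, not depending on $\xi$, such that for
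$y\le n^\vartheta$,
\[
  |\varphi_n-G_n(1-\ii\kappa_n\xi^3/6)|\le Cn^{-1/2-\vartheta}(y^2+y^5).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Gamma_N=\sum_{j\ge1}\min\{j,N\}\amix(j)$. By telescoping,
\[
  \cE_{[1,N]}=1+\sum_{i=1}^N(e^{\ii\xi X_i}-1)\cE_{[i+1,N]},\qquad
  \cE_{[1-n,0]}=1+\sum_{j=0}^{n-1}(e^{\ii\xi X_{-j}}-1)\cE_{[1-n,-j-1]}.
\]
The summands are bounded by $|\xi|$, and those with indices $i$ and $j$ are at
lag $i+j$. So \eqref{eq:cov} gives
$|\varphi_{n+N}-\varphi_n\varphi_N|\le16\xi^2\Gamma_N$. Given $N\le n$, write $n$
as a sum of at most $n/N$ integers $N_l\in[N,2N]$. Then
\begin{equation}\label{eq:product}
  \Bigl|\varphi_n-\prod_l\varphi_{N_l}\Bigr|\le C\frac nN\,\xi^2\Gamma_N.
\end{equation}

Let $v,c_3,c_4$ be the cumulants of $S_{N_l}$ of orders $2,3,4$. By
\eqref{eq:cov}, a joint cumulant of $r$ of the $X_i$ is $O(\amix(j))$ when the
largest gap between their ordered indices is $j$. There are $O(N(j+1)^{r-2})$
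such tuples. Hence
\begin{equation}\label{eq:cumulants}
  |v-N_l\sigma^2|\le C\Gamma_N,\qquad
  |c_r|\le CN\sum_{j=0}^{2N}(j+1)^{r-2}\amix(j)\quad(r=3,4).
\end{equation}

(i) Take $N=\lceil\sqrt n\rceil$. Then $\Gamma_N=O(N^{2-a_0})$,
$c_3=O(N^{3-a_0})$ and $\E S_{N_l}^4=c_4+3v^2=O(N^{4-a_0})$. Since
$N|\xi|\le2y$, Taylor's formula gives
$|\varphi_{N_l}-G_{N_l}|\le CN^{-a_0}(y^2+y^4)$. There are at most $N$ factors,
all of modulus at most one. Summing these errors and using \eqref{eq:product}
proves (i).

(ii) Take $N=\lceil n^{1/2+\vartheta}\rceil$ and $w=N\xi^2$. Then
$w\le2y^2n^{-1/2+\vartheta}\le2$. Now $\Gamma_N=O(1)$, $c_3=O(N)$ and
$c_4=O(N^{2-\delta})$. Integrating \eqref{eq:FN} over $0<x\le2N$, with mixing
exponent $2+2\delta\le a$ and $r=6$, gives
$\E|S_{N_l}|^{4+2\delta}\le CN^{2+\delta}$. As $4+2\delta\le5$, Taylor's formula
yields
\[
  \varphi_{N_l}=1-\frac{v\xi^2}2-\frac{\ii c_3\xi^3}6
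  +\frac{(c_4+3v^2)\xi^4}{24}+O(w^{2+\delta}).
\]
On the other hand,
\[
  e^{-v\xi^2/2-\ii c_3\xi^3/6}=1-\frac{v\xi^2}2-\frac{\ii c_3\xi^3}6
  +\frac{v^2\xi^4}{8}+O(w^2|\xi|+w^3).
\]
Since $|\xi|\le\sqrt w$ and $v=N_l\sigma^2+O(1)$, it follows that
\[
  |\varphi_{N_l}-G_{N_l}e^{-\ii c_3\xi^3/6}|
  \le C(\xi^2+w^2N^{-\delta}+w^{2+\delta}).
\]
Let $\kappa_n=O(n)$ be the sum of the third cumulants of the blocks. With
\eqref{eq:product},
\[
  |\varphi_n-G_ne^{-\ii\kappa_n\xi^3/6}|
  \le Cy^2(N^{-1}+wN^{-\delta}+w^{1+\delta})
  \le Cn^{-1/2-\vartheta}(y^2+y^5).
\]
The last step uses $\vartheta-\delta/2=-3\vartheta$ and
$(1/2-\vartheta)(1+\delta)\ge1/2+\vartheta$. Linearizing the remaining
exponential costs $CG_ny^6/n\le Cy^2/n$.
\end{proof}

Fix $0<\zeta\le(a_0-1)/3$, and put
\[
  b=2a(1-\zeta),\quad J=\lceil b/\zeta\rceil,\quad
  m=\lceil|\xi|^{-2+2\zeta}\rceil,\quad N=\lceil|\xi|^{-2-\zeta}\rceil,\quad
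  M=(J+1)N.
\]
In the next two lemmas $0<|\xi|\le\xi_0$, where the constant $\xi_0<1$ is small
enough that $4Jm\le N/2$.

\begin{lemma}[Screening]\label{lem:screen}
Under \MA, $|\varphi_n|\le C|\xi|^b$ for all $n\ge JN$. Under \MB, the variable
$V=\E[\cE_{[1,M]}\mid X_i,\ i\notin[1,M]]$ satisfies $\E|V|^2\le C|\xi|^b$.
\end{lemma}

\begin{proof}
Let $I$ be an interval of length at least $N$, and put $q=2J$. Let
$P_1,\dots,P_q$ be the first $q$ consecutive blocks of length $m$ in $I$. Put
$Y_j=\cE_{P_j}-1$ and $A_r=Y_1\cdots Y_r$, with $A_0=1$. Then
\[
  \cE_{P_1}\cdots\cE_{P_q}
  =\sum_{r=0}^{q-1}A_r\,\cE_{P_{r+2}}\cdots\cE_{P_q}+A_q.
\]
Define $A'_r$ in the same way from the right end of $I$. Applying both
identities,
\begin{equation}\label{eq:gap}
  \cE_I=\sum_{0\le r,r'<q}A_r\,\cE_{I(r,r')}\,A'_{r'}+R,\qquad
  |R|\le C(|A_q|+|A_q'|).
\end{equation}
Here $I(r,r')$ is $I$ without its first $r+1$ and last $r'+1$ blocks. Its length
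is at least $|I|-N/2$, and an unused block of length $m$ borders it on each side.

We have $\E|Y_j|\le|\xi|\,\E|S_m|\le C|\xi|^\zeta$. Bound the even-numbered
$|Y_j|$ by $2$, and factorize the odd-numbered ones by \eqref{eq:cov}. This gives
\[
  \E|R|\le C\bigl(|\xi|^{\zeta J}+\amix(m)\bigr)\le C|\xi|^b.
\]
For $N/2\le n'\le N$, Lemma~\ref{lem:low}(i) gives
\[
  |\varphi_{n'}|\le e^{-c|\xi|^{-\zeta}}+C|\xi|^{a_0-1-2\zeta}\le C|\xi|^\zeta.
\]

Let $n\ge JN$. Apply \eqref{eq:gap} to $J$ consecutive subintervals of $[1,n]$ of
length $N$, and multiply out. Terms containing a remainder contribute
$O(|\xi|^b)$ to $\varphi_n$. Each of the other $q^{2J}$ terms is a product of
$2J+1$ bounded factors separated by gaps of length $m$, and $J$ of these factors
are inner exponentials $\cE_{I(r,r')}$. By \eqref{eq:cov}, its expectation is
$O(|\xi|^{\zeta J}+\amix(m))=O(|\xi|^b)$. This proves the first claim.

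For the second, take $I=[1,M]$, so that $|I(r,r')|\ge JN$. Let $W$ be a function
of $(X_i)_{i\notin I}$ with $|W|\le1$. Consider three groups of variables: those
before the left unused block, those in $I(r,r')$, and those after the right
unused block. Their joint law is within $2\bmix(m)$ of the product of their laws
in total variation. Hence, by the first claim,
\[
  |\E[WA_rA'_{r'}\cE_{I(r,r')}]|
  \le C\bigl(|\varphi_{|I(r,r')|}|+\bmix(m)\bigr)\le C|\xi|^b.
\]
So $|\E W\cE_I|\le C|\xi|^b$ for every such $W$, that is, $\E|V|\le C|\xi|^b$.
Finally, $|V|\le1$.
\end{proof}

\begin{lemma}[Sliding Windows]\label{lem:slide}
Assume \MB, and take $\zeta$ so small that $b\ge4+\zeta$. If $\xi_0$ is small
enough, then $|\varphi_n|\le C|\xi|/\sqrt n$ for all $n\ge4M$.
\end{lemma}

\begin{proof}
Let $\rho^2=\E|V|^2$ and $Z_{ij}=\cE_{[1-i,0]}\cE_{[M+1,M+j]}$. By stationarity,
$\varphi_{M+i+j}=\E[VZ_{ij}]$. If $i,j,i',j'\ge H$, then
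$Z_{ij}\overline{Z_{i'j'}}$ is a product of two exponentials, possibly
conjugated. Their intervals have lengths $|i-i'|$ and $|j-j'|$ and lie at
distance at least $H$. Thus
\begin{equation}\label{eq:gram}
  |\E Z_{ij}\overline{Z_{i'j'}}|
  \le|\varphi_{|i-i'|}|\,|\varphi_{|j-j'|}|+16\amix(H).
\end{equation}

We first show that $\sum_{g\ge0}|\varphi_g|^2\le CM$. Let
$L(x)=\sum_{0\le g\le x}|\varphi_g|\ge1$, and let $H\ge M$ be an integer. Since
$H^2\amix(H)\le K$, \eqref{eq:gram} shows that the Gram matrix of
$(Z_{ij})_{H\le i,j\le8H}$ has absolute row sums at most $CL(8H)^2$. Its operator
norm obeys the same bound, so
\[
  \sum_{H\le i,j\le8H}|\E VZ_{ij}|^2\le C\rho^2L(8H)^2.
\]
Each $g\in(4H,8H]$ equals $M+i+j$ for at least $H$ of these pairs, as one sees by
taking $H\le i<2H$. Therefore
\begin{equation}\label{eq:dyadic}
  \sum_{4H<g\le8H}|\varphi_g|^2\le C\rho^2L(8H)^2/H.
\end{equation}
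By the Cauchy--Schwarz inequality, $L(8H)-L(4H)\le C\rho L(8H)$. By
Lemma~\ref{lem:screen}, we may choose $\xi_0$ so that this implies
$L(8H)\le2^{1/4}L(4H)$. As $L(4M)\le5M$, we obtain $L(8H)\le5M\,2^{(l+1)/4}$ for
$H=2^lM$. Summing \eqref{eq:dyadic} over these $H$ gives
\[
  \sum_{g\ge0}|\varphi_g|^2\le5M+CM\sum_{l\ge0}2^{-l/2}\le CM.
\]

Now let $n\ge4M$ and $H=\lfloor n/4\rfloor\ge M$. For $H\le i<2H$ we have
$n-M-i\ge H$ and $\varphi_n=\E[VZ_{i,n-M-i}]$. Average over $i$, and use the
Cauchy--Schwarz inequality and \eqref{eq:gram}:
\[
  |\varphi_n|^2
  \le\rho^2\Bigl(\frac2H\sum_{g\ge0}|\varphi_g|^2+16\amix(H)\Bigr)
  \le\frac{C|\xi|^bM}{n}\le\frac{C\xi^2}{n}.\qedhere
\]
\end{proof}

The last ingredient is a local form of Esseen's smoothing inequality.

\begin{lemma}[Local Smoothing]\label{lem:smooth}
Let $W$ be a bounded random variable with characteristic function $\psi$. Let $g$
be a real function with $\int g=1$ and $|g(v)|\le K_0e^{-|v|}$, and put
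$\hat g(y)=\int e^{\ii yv}g(v)\,dv$. For $\Lambda\ge1$ and $x\in\mathbb R$,
\[
  \Bigl|\P(W\ge x)-\int_x^\infty g\Bigr|
  \le C\int_{-\Lambda}^{\Lambda}\frac{|\psi(y)-\hat g(y)|}{|y|}\,dy
  +CK_0\Bigl(\frac{e^{-|x|}}\Lambda+\frac1{\Lambda^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $H$ be the distribution function with density proportional to
$(\sin(v/4)/v)^4$. Let $Q$ be the convolution of the Fej\'er density
$(1-\cos v)/(\pi v^2)$ with the standard Cauchy density. Both $H'$ and $Q$ have
Fourier transforms supported in $[-1,1]$. Moreover $Q(v)\asymp(1+v^2)^{-1}$, so
$|H(v)-\ind\{v\ge0\}|\le CQ(v)$. With the signed measure
$\chi=\Law(W)-g(v)\,dv$, which has total mass zero, the left side is at most
\[
  \Bigl|\int H(\Lambda(v-x))\,\chi(dv)\Bigr|
  +C\Bigl|\int Q(\Lambda(v-x))\,\chi(dv)\Bigr|
  +C\int Q(\Lambda(v-x))|g(v)|\,dv.
\]
Fourier inversion bounds the first two terms by the stated integral. For the
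third, split the range of integration at $|v-x|=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
By Chebyshev's inequality we may assume that $n$ is large. If $|x|\ge n^\zeta$,
then \eqref{eq:FN} with $r=2+1/\zeta$ gives
\[
  \P(|S_n|\ge|x|\sqrt n)\le Cx^{-2}(n^{-1}+n^{-(a-1)/2})\le C\sqrt n\,e_nx^{-2}.
\]
The Gaussian tail obeys the same bound.

Now let $|x|<n^\zeta$. We apply Lemma~\ref{lem:smooth} to $W=S_n/\sqrt n$, whose
characteristic function is $\varphi_n(y/\sqrt n)$. If $|y|\ge n^\zeta$, then
$M\le Cn^{(1/2-\zeta)(2+\zeta)}\le n/4$. So Lemmas~\ref{lem:screen}
and~\ref{lem:slide} are available for $n^\zeta\le|y|\le\xi_0\sqrt n$. In both
cases below, $K_0=O(1)$, and the contribution of $\hat g$ on this range is
$O(1/n)$.

Under \MB, require also $\zeta\le\vartheta/10$, and take
\[
  g=\phi_\sigma-\frac{\kappa_n}{6n^{3/2}}\phi_\sigma''',\qquad
  \Lambda=\frac{\xi_0\sqrt n}{1+x^2}.
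\]
By Lemma~\ref{lem:low}(ii), the range $|y|\le n^\zeta$ contributes
$O(n^{-1/2-5\zeta})$. By Lemma~\ref{lem:slide}, the remaining range contributes
$O(\Lambda/n)$. Also
$\int_x^\infty g=\Phi(-x/\sigma)+O(n^{-1/2}e^{-|x|})$. Each of these errors, as
well as $e^{-|x|}/\Lambda$ and $\Lambda^{-2}$, is $O(n^{-1/2}/(1+x^2))$.

Under \MA, take $g=\phi_\sigma$ and $\Lambda=n^{a/(2a+1)}$, so that
$|\xi|\le n^{-1/(4a+2)}$. Lemmas~\ref{lem:low}(i) and~\ref{lem:screen} bound the
total error by
\[
  C\bigl(n^{-(a_0-1)/2+4\zeta}+n^{-a(1-\zeta)/(2a+1)}\bigr).
\]
Multiply this by $1+x^2\le2n^{2\zeta}$. If $a_0$ is close enough to
$\min\{a,2\}$ and $\zeta$ is small enough, the product is at most
$Cn^\varepsilon(n^{-(a-1)/2}+n^{-a/(2a+1)})=C\sqrt n\,e_n$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:tail}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Fix $t\in\cJ$. Apply Proposition~\ref{prop:count} to $X_i=\ind\{U_i\le t\}-t$ at
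\[
  x=(k-nt)/\sqrt n=-\sqrt n(t-\gamma)+O(n^{-1/2}).
\]
The constants are uniform in $t\in\cJ$. By \eqref{eq:counting} and the mean value
theorem for $\Phi$,
\[
  \P(U_{(k)}\le t)=\Phi\Bigl(\frac{\sqrt n(t-\gamma)}{\tau_t}\Bigr)
  +O\Bigl(\frac{\sqrt n\,e_n}{1+n(t-\gamma)^2}\Bigr).
\]
The points $u_t$ stay in a compact subset of $(0,1)$, and
$|u_t-\gamma|=s_{u_t}|t-\gamma|/\tau_t\ge c|t-\gamma|$. An i.i.d.\ uniform sample
satisfies \MB, so the same argument at the threshold $u_t$ gives
\[
  \P(B\le u_t)=\Phi\bigl(\sqrt n\,z(u_t)\bigr)
  +O\Bigl(\frac{n^{-1/2}}{1+n(t-\gamma)^2}\Bigr).
\]
The two Gaussian terms are equal by the definition of $u_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $t\in\cJ$ we have $\{B\le u_t\}=\{f_B(t)\ge0\}$. Integrating
Theorem~\ref{thm:tail} therefore gives
\[
  \int_{\cJ}\bigl|\P(U_{(k)}\le t)-\P(f_B(t)\ge0)\bigr|\,dt\le Ce_n.
\]
For $t\in[0,1]\setminus\cJ$, both probabilities are within $C/n$ of
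$\ind\{t>\gamma\}$. For the first, this follows from \eqref{eq:counting},
$\var N_n(t)\le Cn$ and Chebyshev's inequality. For the second,
Lemma~\ref{lem:h} shows that $f_B(t)$ has the sign of $t-\gamma$ unless
$|B-\gamma|\ge d/C$, an event of probability $O(1/n)$. The displayed bound thus
extends to the integral over $[0,1]$.

The indicators $\ind\{f_u(t)\ge0\}$ and $\ind\{h(u)\le t\}$ agree for
$t\notin[h(u),\bar h(u)]$. By \eqref{eq:hexp},
\[
  \int_0^1\bigl|\P(f_B(t)\ge0)-\P(h(B)\le t)\bigr|\,dt
  \le C\,\E|B-\gamma|^{\min\{a,2\}}\le Ce_n.
\]
Together these give $W_1(\mu_{n,k},h_\#\beta_{n,k})\le Ce_n$. Since
$W_1(\nu^{(\ell)}_{n,k},\mu_{n,k})\le\Delta_\ell$, the first claim follows.
Comparing means gives the second. As $h$ is nondecreasing,
$W_1(h_\#\beta_{n,k},\beta_{n,k})=\E|h(B)-B|$, and the triangle inequality gives
the third.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:optimal}}\label{app:optimal}

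\begin{proof}
Attach independent fair bits to the integers. Call $\{i,i+1,i+2\}$ marked if its
bits read $(1,0,0)$. Marked triples are disjoint. Put
$f=\ind_{[0,\gamma]}-\gamma$. Given the bits, generate the marked triples and the
remaining single scores independently. A single score is uniform, and a triple
has density $1+f(x_1)f(x_2)f(x_3)$ on $[0,1]^3$. This density is bounded below by
a positive constant, and its bivariate marginals are uniform. The resulting
sequence is stationary, finitely dependent and pairwise independent, with uniform
marginals.

Let $M_n$ count the marked triples contained in $[1,n]$, so that $M_n/n\to1/8$
almost surely. Fix $x\in\mathbb R$, and put
\[
  t=\gamma+x/\sqrt n,\qquad p=1+t(e^{\ii\xi}-1),\qquad
  q=(e^{\ii\xi}-1)\int_0^tf.
\]
The characteristic function of $N_n(t)$ is $\E[p^{n-3M_n}(p^3+q^3)^{M_n}]$, while
that of the binomial count is $p^n$. Fourier inversion on $\mathbb Z$ and
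\eqref{eq:counting} give
\[
  \P(U_{(k)}\le t)-\P(B\le t)=\frac1{2\pi}\int_{-\pi}^{\pi}
  \E\bigl[p^{n-3M_n}\{(p^3+q^3)^{M_n}-p^{3M_n}\}\bigr]
  \frac{e^{-\ii k\xi}}{1-e^{-\ii\xi}}\,d\xi.
\]
For $t$ near $\gamma$, the functions $p$ and $p^3+q^3$ are characteristic
functions of laws on $\{0,1\}$ and $\{0,1,2,3\}$ whose atoms are all bounded
below. Hence $|p|\le e^{-c\xi^2}$ and $|p^3+q^3|\le e^{-3c\xi^2}$ on
$[-\pi,\pi]$. The variable inside the expectation is therefore bounded by
$Cn|\xi|^3e^{-cn\xi^2}$.

Substitute $\xi=y/\sqrt n$. Then
$p^ne^{-\ii k\xi}\to e^{\ii xy-s_\gamma^2y^2/2}$. Since
$\int_0^\gamma f=s_\gamma^2$, we also have
$\sqrt n\{(1+q^3/p^3)^{M_n}-1\}\to s_\gamma^6(\ii y)^3/8$ almost surely. By
dominated convergence,
\[
  \sqrt n\{\P(U_{(k)}\le t)-\P(B\le t)\}\longrightarrow
  \frac{s_\gamma^6}{16\pi}\int_{\mathbb R}(\ii y)^2
  e^{\ii xy-s_\gamma^2y^2/2}\,dy=\frac{s_\gamma^6}{8}\phi_{s_\gamma}''(x).
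\]
Fatou's lemma now gives
$\liminf_n nW_1(\mu_{n,k},\beta_{n,k})
\ge(s_\gamma^6/8)\int|\phi_{s_\gamma}''|>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:radius}}\label{app:radius}

\begin{proof}
(i) Fix $x\ne0$ and put $t=\gamma+x/\sqrt n$. Indicators of an interval of length
$v$ have lag-$j$ covariance at most $\min\{v,\amix(j)\}$ in absolute value. Hence
\[
  \var(N_n(t)-N_n(\gamma))\le2n\,\omega(|t-\gamma|)=o(n).
\]
By the central limit theorem for $N_n(\gamma)$ and \eqref{eq:counting}, it
follows that $\P(U_{(k)}\le t)\to\P(\tau_\gamma Z\le x)$. Chebyshev's inequality
gives $|\P(U_{(k)}\le t)-\ind\{x>0\}|\le C/(1+x^2)$, uniformly in $n$. Both
statements also hold for $B$, with $s_\gamma$ in place of $\tau_\gamma$.
Integrate the absolute difference of the two distribution functions over $x$.
Dominated convergence and \eqref{eq:normals} give the claim.

(ii) By Lemma~\ref{lem:h} and the assumption on $\tau$,
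\[
  h(u)=\gamma+\frac{\tau_\gamma}{s_\gamma}(u-\gamma)+O(|u-\gamma|^{1+\theta}).
\]
Theorem~\ref{thm:main} and Lemma~\ref{lem:beta} then give
$W_1(\mu_{n,k},N(\gamma,\tau_\gamma^2/n))=O(r_n)$. Again by
Lemma~\ref{lem:beta}, $\beta_{n,k}$ is within $O(1/n)$ of
$N(\gamma,s_\gamma^2/n)$, and $\operatorname{Beta}(n_*\gamma,n_*(1-\gamma))$ is
within $O(1/n)$ of $N(\gamma,\tau_\gamma^2/n)$. Both displays follow from the
triangle inequality and \eqref{eq:normals}. The final assertion follows from
$|\tau_t-\tau_\gamma|\le|\tau_t^2-\tau_\gamma^2|/\tau_\gamma$,
\eqref{eq:modulus} and \eqref{eq:en}.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:delta} and Theorem~\ref{thm:markov}}
\label{app:test}

\begin{proof}[Proof of Proposition~\ref{prop:delta}]
Write $U=U_{n+\ell}$, $V=U_{(k)}$ and $D=D^{(\ell)}_{n,k}$. The difference
$|D-V|$ is at most the total variation distance between the uniform law and the
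conditional law of $U$ given the calibration scores. The mean of this distance is
at most $\bmix(\ell)$.

The second bound uses the dyadic decomposition of Rademacher and Menshov. Let
$U^*$ be an independent uniform variable, and let $\varsigma$ be the sign of
$D-V$. Then $\Delta_\ell=\E[\varsigma(\ind\{U\le V\}-\ind\{U^*\le V\})]$. Let
$\mathcal D_l$ be the family of dyadic intervals of length $2^{-l}$, and let
$I^-,I^+$ be the left and right halves of $I$. For $u,v\in[0,1)$,
\[
  \ind\{u\le v\}=\sum_{l=0}^{L-1}\sum_{I\in\mathcal D_l}
  \ind_{I^-}(u)\ind_{I^+}(v)+R(u,v),\qquad
  0\le R(u,v)\le\sum_{I\in\mathcal D_L}\ind_I(u)\ind_I(v).
\]
For each $l$, the sum $\sum_I\cov(\ind_{I^-}(U),\varsigma\ind_{I^+}(V))$ is the
average, over all choices of signs $(\epsilon_I)$, of
\[
  \cov\Bigl(\sum_I\epsilon_I\ind_{I^-}(U),\
  \varsigma\sum_I\epsilon_I\ind_{I^+}(V)\Bigr).
\]
Both arguments are bounded by one, so the sum is at most $4\amix(\ell)$. The same
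argument gives $\E R(U,V)\le2^{-L}+4\amix(\ell)$. Also $\E R(U^*,V)\le2^{-L}$.
Adding these bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
We may assume that $n$ is large and $g\le nd/4$, since otherwise the bound is
trivial. Let $V_-$ and $V_+$ be the $(k-g)$-th and $k$-th order statistics of
$U_1,\dots,U_{n-g}$. Then $U_{(k-g)}\le V_-\le U_{(k)}\le V_+\le U_{(k+g)}$, so
\begin{equation}\label{eq:spacing}
  \E[V_+-V_-]\le\int_0^1\P\bigl(k-g\le N_n(t)<k+g\bigr)\,dt\le C(e_n+g/n).
\end{equation}
To justify the last step, note that the integrand is $O(1/n)$ outside $\cJ$. On
$\cJ$, Proposition~\ref{prop:count} replaces it by
$\P(|nt-k+\sqrt n\tau_tZ|\le g)$ at an integrated cost $Ce_n$. With
$\tau_*=\max_t\tau_t$, we have $\phi_{\tau_t}\le C\phi_{\tau_*}$ on $\cJ$, so the
Gaussian probability integrates to at most $Cg/n$.

Let $Q$ be the conditional distribution function of $U_{n+\ell}$ given $T_n$. The
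Markov property gives $D^{(\ell)}_{n,k}=Q(U_{(k)})$. Let $Q^*$ be a copy of $Q$
independent of everything else. The laws of $(Q,V_-,V_+)$ and $(Q^*,V_-,V_+)$ are
within $\bmix(g)$ in total variation. Since $Q^*$ is nondecreasing and
$\E Q^*(t)=t$, we have $\E|Q^*(V)-Q^*(V')|=\E|V-V'|$ whenever $(V,V')$ is
independent of $Q^*$. Therefore
\begin{align*}
  \E|Q(U_{(k)})-Q(V_+)|&\le\E[Q(V_+)-Q(V_-)]\le\E[V_+-V_-]+\bmix(g),\\
  W_1\bigl(\Law(Q(V_+)),\Law(Q^*(V_+))\bigr)&\le\bmix(g),\\
  W_1\bigl(\Law(Q^*(V_+)),\Law(Q^*(h(B)))\bigr)
  &\le W_1\bigl(\Law(V_+),h_\#\beta_{n,k}\bigr)\le\E[V_+-V_-]+Ce_n.
\end{align*}
The last inequality uses Theorem~\ref{thm:main}. Adding the three lines and
applying \eqref{eq:spacing} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sticky}}\label{app:sticky}

\begin{proof}
Let $P$ be the transition operator, $f=\ind_{[0,t]}-t$ and $g=f/\lambda$. The
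function $g$ is integrable because $a>1$. Since $\int\lambda g=0$, we have
$g-Pg=f$. By reversibility,
\[
  \sum_{j=0}^{J-1}\int fP^jf=\int fg-\int gP^Jf.
\]
The last term tends to zero, because $P^Jf$ is bounded and tends to zero in
$L^1$. Hence, with $A(t)=\int_0^t(2/\lambda-1)$,
\[
  \tau_t^2=\int_0^1f^2\,(2/\lambda-1)=(1-2t)A(t)+t^2A(1).
\]
In particular $\tau_\gamma>s_\gamma$. Since
$A(\gamma+v)-A(\gamma)=2v_+^\theta/\theta+O(|v|)$,
\[
  \tau_{\gamma+v}=\tau_\gamma+\frac{1-2\gamma}{\theta\tau_\gamma}v_+^\theta
  +o(|v|^\theta).
\]
Insert this into \eqref{eq:hexp}, with
$v=h(u)-\gamma\sim(\tau_\gamma/s_\gamma)(u-\gamma)$. Near $\gamma$, the
difference $h(u)-u$ has the sign of $u-\gamma$. Thus
\[
  |h(u)-u|=\Bigl(\frac{\tau_\gamma}{s_\gamma}-1\Bigr)|u-\gamma|
  +\frac{1-2\gamma}{\theta\tau_\gamma^{1-\theta}}
  \Bigl(\frac{(u-\gamma)_+}{s_\gamma}\Bigr)^{1+\theta}+R(u),
\]
where $R$ is bounded and $R(u)=o(|u-\gamma|^{1+\theta})$ as $u\to\gamma$.

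By Lemma~\ref{lem:beta}, $\E|B-\gamma|=s_\gamma\sqrt{2/(\pi n)}+O(1/n)$, and
$\sqrt n(B-\gamma)/s_\gamma$ converges in law to $Z$. Its second moments are
bounded and $1+\theta<2$, so the moments of order $1+\theta$ of its positive part
converge. The same bound gives $\E R(B)=o(n^{-(1+\theta)/2})$. Since
$(1+\theta)/2=1-1/(2a)$, this proves the stated expansion for $\E|h(B)-B|$.
Theorem~\ref{thm:main} and \eqref{eq:en} transfer it to
$W_1(\mu_{n,k},\beta_{n,k})$.
\end{proof}

\end{document}
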